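# Annotate the Counterexamples: Optimal Causal Annotations under an Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Nwankwo, Goldkind, and Zhou (2025) study which records experts should label in order to estimate an average treatment effect (ATE). Their rule favors records with uncertain outcomes. They also consider an exclusion restriction, that treatment affects the record only through the true outcome, but use it only for model training. We ask how this restriction changes the optimal annotation design, and how nearly it must hold.

**Methodology/results:** For a binary outcome and a small budget, the design reverses. At each covariate value, all labels go to two groups: the most positive-looking records of the arm that does worse, and the most negative-looking records of the arm that does better. With $m$ labels, the annotation variance is $(\mathrm E[|\tau(X)|\cot\Delta(X)])^2/m$, where $\tau(X)$ is the conditional effect and $\Delta(X)$ is an explicit angle. If the restriction holds only up to an odds-ratio bound, the optimal design is an explicit two-threshold rule. The uncertainty rule is optimal exactly when that bound reaches a critical value, which we compute. Two batches attain the resulting confidence interval length, and no adaptive procedure improves on it.

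**Managerial implications:** When a language model makes similar errors in both arms, scarce expert time is best spent on confident predictions that run against the apparent effect.

## 1. Introduction

Service organizations hold many more case records than their staff can read. A large language model (LLM) can label all of them, and a few expert labels can correct its errors. For treatment effects, Nwankwo, Goldkind, and Zhou (2025), henceforth NGZ, show that a record should be annotated with probability proportional to the conditional standard deviation of its outcome, divided by its propensity score.

That rule allows the LLM's errors to differ arbitrarily between treated and control units. In an appendix, NGZ consider the case where they do not. A drug may shrink a tumor without changing how a tumor of a given size appears on a scan. NGZ use this exclusion restriction to justify sharing an encoder between arms. Their annotation rule is derived without it.

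*Should the restriction change which records are annotated?* For a binary outcome, it implies that the share of treated units among records with a given LLM output is an affine function of their true outcome rate. If the effect is nonzero, the unlabeled data therefore reveal the LLM's calibration curve up to two numbers. Labels are needed only to fit a line, and a line is best fitted at its ends.

We make three contributions. First, we find the optimal design under the restriction in closed form (Theorem 1). Second, we solve the small-budget problem for every degree of doubt about the restriction (Theorem 2). This gives an explicit path from our design to that of NGZ. Third, we give a two-batch procedure and a matching lower bound over all adaptive procedures (Theorems 3 and 4). The bound is sharp at every budget and for any outcome with finitely many levels.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 give the designs and their guarantees. Section 6 works through an example. Proofs are in the appendix.

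## 2. Related work

Sampling in proportion to residual uncertainty is the standard prescription for validation studies (Pepe et al. 1994) and active inference (Zrnic and Candès 2024). It remains the prescription in recent work on sequential decision policies (Chae et al. 2026). Chen et al. (2026) derive efficient estimators of a mean from randomly validated LLM judgments. These results do not use a restriction linking two treatment arms.

Epidemiologists call the restriction nondifferential misclassification (Bross 1954). The closest design papers are Holcroft and Spiegelman (1999), Tao et al. (2020), and Lotspeich et al. (2022). They optimize validation samples for likelihood estimators of regression coefficients. Lotspeich et al. cover nondifferential outcome error as a special case. They report that their problem has no closed form, and solve it by grid search over discrete strata. We obtain closed forms for the ATE, with nonparametric dependence on covariates and with allowance for violations.

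Rambachan et al. (2024) use the restriction to identify and estimate treatment effects from a given labeled sample. Their ratio formula already implies that the error due to labels scales with the effect. The fact that two mixtures determine their common components up to two parameters appears in Henry et al. (2014). What is new here is the best possible constant, the design attaining it, and the dependence of both on violations.

Several tools are borrowed. The scores follow Robins et al. (1994), and the product-rate conditions follow Chernozhukov et al. (2018). The duality argument extends Elfving's (1952) method for linear regression. The sensitivity model has the form of Rosenbaum's (2002). The trade-off between bias and variance follows Donoho (1994) and Armstrong and Kolesár (2021). Armstrong (2022) proves related lower bounds for adaptive treatment assignment.

## 3. Problem setup

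There are $n$ i.i.d. units with covariates $X$, treatment $Z\in\{0,1\}$, outcome $Y=Y(Z)$, and a summary $W$ of the record, such as an LLM's label and confidence category. Both $Y$ and $W$ take finitely many values, while $X$ is arbitrary. We always observe $O=(X,Z,W)$, and we observe $Y$ if the unit is annotated ($R=1$). Write

$$e_z(x)=P(Z=z\mid x),\qquad P_z(y\mid x)=P(Y=y\mid x,z),\qquad \mu_z(x)=\mathrm E[Y\mid x,z].$$

The conditional effect is $\tau(x)=\mu_1(x)-\mu_0(x)$, and the target is $\tau(P)=\mathrm E[\tau(X)]$.

**Assumption 1 (Ignorability and positivity).** $Y(z)\perp Z\mid X$. The probabilities $e_z(x)$, $P_z(y\mid x)$, and $P(W=w\mid x,z,y)$ are at least $\kappa>0$.

Let $\operatorname{osc}f=\max_wf(w)-\min_wf(w)$.

**Assumption 2 (Exclusion up to $\delta$).** For all $x,y$,
$$\operatorname{osc}\ \log\frac{P(W=w\mid x,Z=1,y)}{P(W=w\mid x,Z=0,y)}\le\delta .$$

The case $\delta=0$ is the restriction in NGZ, $Z\perp W\mid X,Y$. If the raw record satisfies Assumption 2, then so does every summary computed from the record and $X$.

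We fix a reference law $P$ with $\delta=0$ and write $k_y(w\mid x)=P(W=w\mid x,y)$. For binary $Y$, put $p_z=\mu_z(x)$ and $q_z=1-p_z$, and assume the following.

**Assumption 3 (Informative records).** For every $x$, the total variation distance between $k_0(\cdot\mid x)$ and $k_1(\cdot\mid x)$ is at least $\kappa$.

**Annotation setup.** A procedure sees $O_1,\dots,O_n$ and requests at most $m$ outcomes. Each request may depend on all earlier answers and on external randomness. We let $m\to\infty$ with $m/n\to B\in[0,1]$. The case $B=0$ describes labels that are scarce relative to records.

Fix $\Gamma\ge0$. A *local sequence* consists of laws $P_n$ that satisfy Assumption 2 with $\delta=\Gamma/\sqrt m$ and have $dP_n/dP\to1$ uniformly. On this scale, bias and sampling error are comparable.

Fix a normal quantile $\zeta>0$, such as $1.96$. An interval is *valid* if, along every local sequence, it lies entirely above $\tau(P_n)$ with probability at most $\Phi(-\zeta)+o(1)$, and likewise for lying entirely below.

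## 4. Method

**A family of scores.** Call a square-integrable $h(x,y,w)$ *admissible* if $\sum_wk_y(w\mid x)h(x,y,w)=0$ for all $x,y$. Define

$$\psi_h=\tau(X)+\frac{2Z-1}{e_Z(X)}\Big\{Y-\mu_Z(X)+P_{1-Z}(Y\mid X)\,h(X,Y,W)\Big\}.$$

Under the restriction, $\mathrm E\psi_h=\tau(P)$. Let $\bar\psi_h=\mathrm E[\psi_h\mid O]$ and $s_h^2=\operatorname{Var}(\psi_h\mid O)$. With annotation probabilities $\pi(O)=(m/n)\rho(O)$, we average

$$\phi=\bar\psi_h+\frac R\pi(\psi_h-\bar\psi_h).\tag{1}$$

We use $0/0=0$, so $\pi$ may vanish wherever $s_h$ does. Taking $h=0$ gives the score of NGZ.

The variance of the average is $v^2(h,\rho)/m$ to first order. We will show that a violation of size $\delta$ causes a first-order bias of at most $\delta J(h)$. Here

$$v^2(h,\rho)=B\operatorname{Var}(\bar\psi_h)+\mathrm E\Big[\frac{s_h^2}{\rho}\Big],\qquad J(h)=\mathrm E\sum_{y,w}P_0(y\mid X)P_1(y\mid X)\,k_y(w\mid X)\,h(X,y,w)_+ .$$

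This leads to the design problem

$$H(B,\Gamma)=\inf\big\{\zeta\,v(h,\rho)+\Gamma J(h):\ h\text{ admissible},\ \rho\ge0,\ \mathrm E\rho\le1,\ B\rho\le1\big\}.\tag{2}$$

Section 5 shows that $H(B,\Gamma)/\sqrt m$ is the shortest half-length available to any procedure.

**Characterizing the optimal design.** For the rest of this section $Y$ is binary, and we suppress $x$. Write $h(1,w)=\beta(w)-1$ and $h(0,w)=1-\alpha(w)$. Admissibility becomes

$$\sum_wk_1\beta=\sum_wk_0\alpha=1.\tag{3}$$

Let $\sigma_z^2(w)=\operatorname{Var}(Y\mid x,z,w)$. Then

$$s_h=|D_Z(W)|\,\frac{\sigma_Z(W)}{e_Z},\qquad D_z=p_{1-z}\beta+q_{1-z}\alpha .$$

At $B=0$, Cauchy–Schwarz shows that the best design for $h$ is $\rho=s_h/\mathrm Es_h$, with $v=\mathrm Es_h$. Thus $|D_z(w)|$ is the factor by which we reweight the NGZ rule $\sigma_z/e_z$.

Let $L(w)=k_1(w)/k_0(w)$, and let $w_+$ and $w_-$ maximize and minimize it. Put $\varepsilon_+=1/L(w_+)$ and $\varepsilon_-=L(w_-)$. Assumption 3 gives $\varepsilon_\pm\le1-\kappa$. Define

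$$t_z(w)=\sqrt{q_zL(w)/p_z},\qquad \Delta=\max_{z,w}\arctan t_z(w)-\min_{z,w}\arctan t_z(w).$$

We state the formulas for $\tau=\tau(x)\ge0$. Where $\tau(x)<0$, exchange the two arms.

**Theorem 1 (Optimal annotation under the restriction).** *Let $\Gamma=0$.*

*(a) $H(0,0)=\zeta S_0$, where $S_0=\mathrm E[S_0(X)]$ and*

$$S_0(x)=|\tau|\cot\Delta=\tau\,\frac{\sqrt{p_0p_1\varepsilon_+}+\sqrt{q_0q_1\varepsilon_-}}{\sqrt{p_1q_0}-\sqrt{p_0q_1\varepsilon_+\varepsilon_-}} .$$

*If $S_0>0$, an optimal pair $(h^*,\rho^*)$ has $\rho^*=D_Z\sigma_Z/(e_ZS_0)$, with $D_z(w)=0$ except for*

$$D_0(w_+)=\frac{\tau\,(p_1+q_1\varepsilon_-)}{k_1(w_+)(p_1q_0-p_0q_1\varepsilon_+\varepsilon_-)},\qquad D_1(w_-)=\frac{\tau\,(q_0+p_0\varepsilon_+)}{k_0(w_-)(p_1q_0-p_0q_1\varepsilon_+\varepsilon_-)} .$$

*(b) Suppose also that, for all $x$, $|\tau(x)|\ge\kappa$ and each of $L(w_+)$ and $L(w_-)$ differs by at least $\kappa$ from the value of $L$ at every other $w$. Then there is $B_0>0$ such that the same pair is the unique solution of (2) for all $0<B\le B_0$.*

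When treatment helps, the expert therefore reads only controls who appear to have succeeded and treated units who appear to have failed. Covariate values with no effect receive no labels.

To allow violations, put $\lambda=\Gamma/\zeta$, $c_1=\sqrt{p_1q_0}$, and $c_0=\sqrt{p_0q_1}$, so that $c_1^2-c_0^2=\tau$. Define

$$G(r)=\min\Big\{\frac{\tau+c_0r}{c_1},\ c_0+c_1\Big\}.$$

Let $A_0,A_1\ge0$ solve the piecewise linear equations

$$A_1=\lambda\sqrt{p_0p_1}+\sqrt{\varepsilon_+}\,G(A_0\sqrt{\varepsilon_+}),\qquad A_0=\lambda\sqrt{q_0q_1}+\sqrt{\varepsilon_-}\,G(A_1\sqrt{\varepsilon_-}).\tag{4}$$

The right sides form a contraction, so the solution exists, is unique, and is continuous in the parameters. Set

$$r_1=\min\{A_1\sqrt L,\ G(A_0/\sqrt L)\},\qquad r_0=\min\{A_0/\sqrt L,\ G(A_1\sqrt L)\},\tag{5}$$

$$\mathcal A_0=\{w_+\}\cup\{w:G(A_0/\sqrt L)<A_1\sqrt L\},\qquad \mathcal A_1=\{w_-\}\cup\{w:G(A_1\sqrt L)<A_0/\sqrt L\}.$$

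The inequality defining $\mathcal A_0$ says that $L$ exceeds a threshold. The one defining $\mathcal A_1$ says that $L$ is below a threshold.

**Theorem 2 (Optimal annotation under an approximate restriction).** *For every $\Gamma\ge0$, $H(0,\Gamma)=\zeta\,\mathrm E[S_\lambda(X)]$, where*

$$S_\lambda(x)=\sum_w\sqrt{k_0k_1}\,\big(\sqrt{p_0p_1}\,r_1+\sqrt{q_0q_1}\,r_0\big).$$

*An optimal $h^*$ has $\alpha=\beta=0$ outside $\mathcal A_0\cup\mathcal A_1$, and*

$$\beta=1\ \text{ on }\mathcal A_0\setminus\{w_+\},\qquad \alpha=-\frac{p_0}{q_0}\beta\ \text{ on }\mathcal A_0\setminus\mathcal A_1,$$

$$\alpha=1\ \text{ on }\mathcal A_1\setminus\{w_-\},\qquad \beta=-\frac{q_1}{p_1}\alpha\ \text{ on }\mathcal A_1\setminus\mathcal A_0 .$$

*The two remaining values, $\beta(w_+)$ and $\alpha(w_-)$, are determined by (3). The design $\rho^*\propto s_{h^*}$ annotates controls only on $\mathcal A_0$ and treated units only on $\mathcal A_1$.*

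*The NGZ choice $h=0$ is optimal if and only if, for almost every $x$,*

$$\lambda\ge(c_0+c_1)\max\left\{\frac{\varepsilon_-^{-1/2}-\varepsilon_+^{1/2}}{\sqrt{p_0p_1}},\ \frac{\varepsilon_+^{-1/2}-\varepsilon_-^{1/2}}{\sqrt{q_0q_1}}\right\}.\tag{6}$$

Away from $w_\pm$, the reweighting is simple. The factor is $\tau/q_0$ where only controls are annotated, $\tau/p_1$ where only treated units are, and $1$ where both are.

**Feasible two-batch design and estimator.** Choose a pilot size $m_1$ and a sequence $\gamma_n\to0$ with $m_1/m+m^{-1/2}=o(\gamma_n)$.

1. **Batch 1.** Annotate $m_1$ random units and fit $\hat e_z,\hat P_z,\hat k_y$. Together with the empirical distribution of the remaining units' covariates, these define the *fitted law*.
2. **Batch 2.** Compute the pair $(\hat h,\hat\rho)$ of Theorem 2 for the fitted law. Annotate each remaining unit independently with probability $\hat\pi=(1-\gamma_n)(m/n)\hat\rho$, capped at one. Stop if the budget is exhausted.
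3. **Estimation.** Let $\hat\tau$ be the batch-2 average of the fitted score (1). Report $\hat\tau\pm(\zeta\hat v+\Gamma\hat J)/\sqrt m$, where $\hat v$ and $\hat J$ are computed under the fitted law with $m/n$ in place of $B$.

## 5. Analysis

Let $d_e(x),d_P(x),d_k(x)$ be the largest absolute errors of the three fitted functions at $x$. We compare $\hat k_y$ with the law of $W$ given $(x,y)$ in the control arm. Let $\|\cdot\|_n$ denote the root mean square over the batch-2 covariates.

**Assumption 4 (Consistency and product error rates).** The fitted law satisfies the bounds of Assumption 1, and of Assumption 3 if $Y$ is binary, with constant $\kappa/2$. Along every local sequence, each of $\|d_e\|_n,\|d_P\|_n,\|d_k\|_n$ is $o_p(\gamma_n)$, and the product of any two of them is $o_p(m^{-1/2})$.

For discrete $X$, cell frequencies projected onto these constraints suffice, with $m_1\asymp m^{2/3}$ and $\gamma_n=m^{-1/4}$.

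**Theorem 3 (Validity and length).** *Suppose Assumption 4 holds.*

*(a) Let $Y$ be binary, $B=0$, and $P(\tau(X)\ne0)>0$. The two-batch interval is valid, and $\sqrt m$ times its half-length converges in probability to $H(0,\Gamma)$.*

*(b) Let $B>0$, with any finite-valued $Y$. In batch 2, use any pair $(\hat h,\hat\rho)$ that is determined by batch 1 and the covariates and is feasible for the fitted law. Suppose $|\hat h|$ and $\hat s_{\hat h}/\hat\rho$ are uniformly bounded. Suppose also that the pair converges in $\|\cdot\|_n$, in probability, to $(h,\rho)$ with $v(h,\rho)>0$. Then the interval is valid, and its scaled half-length converges to $\zeta v(h,\rho)+\Gamma J(h)$. The infimum of these limits is $H(B,\Gamma)$.*

**Theorem 4 (Lower bound for all procedures).** *Let $B>0$, or let $B=0$ and $Y$ be binary. Suppose a procedure uses at most $m$ annotations and reports a valid interval. If $\sqrt m$ times its half-length is at most $\ell$ with $P$-probability tending to one, then $\ell\ge H(B,\Gamma)$.*

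**Insights and improvements**

**1) How much of the gain comes from the design?** One could keep an existing design and change only the estimator.

**Corollary 1 (Relative efficiency).** *Let $Y$ be binary, with no covariates, $\tau\ne0$, and $B=0$. For any design $\rho>0$ with $\mathrm E\rho=1$, put $M_\pm=\mathrm E[\rho\,t_Z(W)^{\pm2}]$. Then*

$$\min_hv^2(h,\rho)=\tau^2\,\frac{M_++M_-+2}{M_+M_--1}.$$

This is small when the design puts weight on extreme values of $t$. Uncertainty sampling moves weight away from them, and it can be worse than uniform sampling, as in Section 6.

**2) How accurate must the restriction be?** Since $\lambda=\delta\sqrt m/\zeta$, condition (6) compares the possible violation with the precision of the labels. A given bound $\delta$ is worth using while labels are few. Once $m$ is large enough for (6) to hold, the NGZ rule is optimal, and the bound has no first-order value.

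### 5.1. Extension to ordinal outcomes

For outcomes with more than two levels, Theorems 3(b) and 4 still identify the optimal length, although we have no closed form for (2). The cost of annotation is still controlled by the size of the effect.

**Proposition 1.** *Suppose a bounded function $f(x,w)$ satisfies $\mathrm E[f\mid X,Y]=Y$ and $\operatorname{Var}(f\mid X,Y)\le K^2$. Then*

$$H(0,0)\le\zeta K\,\mathrm E\left[\Big(\sum_y\frac{\{P_1(y\mid X)-P_0(y\mid X)\}^2}{P_0(y\mid X)}\Big)^{1/2}\right].$$

## 6. Numerical illustration

Consider a trial with $e_1=1/2$, $p_0=0.4$, $p_1=0.6$, and no covariates. The LLM answers no, unsure, or yes. The probabilities of these answers are $(0.02,0.66,0.32)$ when $Y=1$ and $(0.32,0.66,0.02)$ when $Y=0$. The table evaluates the formulas above.

| Design | Score | Coefficient of $1/m$ in the variance |
|---|---|---|
| NGZ | NGZ ($h=0$) | 0.646 |
| NGZ | best $h$ | 0.051 |
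| Uniform | best $h$ | 0.032 |
| Theorem 1 | $h^*$ | 0.0073 |

Our design annotates no "unsure" record, whereas the NGZ design spends 80% of its labels on them.

The new score relies more heavily on the unlabeled data. Its total variance is $3.31/n+0.0073/m$, against $0.25/n+0.646/m$ for NGZ. With $n=20{,}000$ and known nuisance functions, 100 labels under our design match about 2,900 under theirs. For a 95% interval, condition (6) becomes $\delta\ge15.0/\sqrt m$.

## 7. Conclusion, limitations, and future work

Under the exclusion restriction, scarce labels belong on confident predictions that contradict the effect. Doubt about the restriction leads to a two-threshold rule, and enough doubt restores uncertainty sampling.

The gain has a price. The analyst must supply $\Gamma$, and the interval can fail if it is too small. Even in a randomized trial, our guarantee needs a rate condition on $\|d_P\|_n\|d_k\|_n$. The restriction for an ordinal outcome does not imply it for a dichotomized version. It may also fail in the NGZ application, where more outreach could produce more notes and hence more chances for a false positive. We have not tested the design on real records.

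Closed forms for large budgets and for ordinal outcomes remain open.

## Appendix: Proofs

### A. Optimal annotation probability analysis

**Proof of Theorem 2.** We have $\mathrm Es_h=\mathrm EN_X$ and $J(h)=\mathrm EJ_X$, where

$$N_x=\sum_{z,w}|D_z|\sqrt{p_zq_zk_0k_1},\qquad J_x=p_0p_1\sum_wk_1(\beta-1)_++q_0q_1\sum_wk_0(\alpha-1)_+ .$$

It suffices to minimize $N_x+\lambda J_x$ at each $x$. Both terms are unchanged when the arms are exchanged, so assume $\tau\ge0$.

*Step 1: a lower bound.* For functions $u_0(w),u_1(w)\in[-1,1]$, put

$$a=\sqrt{p_0p_1/L}\,(c_1u_0+c_0u_1),\qquad b=\sqrt{q_0q_1L}\,(c_0u_0+c_1u_1).\tag{7}$$

Call $u$ *feasible* if $\operatorname{osc}a\le\lambda p_0p_1$ and $\operatorname{osc}b\le\lambda q_0q_1$. Expanding $D_z$ gives

$$\sum_w(k_1a\beta+k_0b\alpha)=\sum_{z,w}u_zD_z\sqrt{p_zq_zk_0k_1}\le N_x.\tag{8}$$

By (3), $k_1(1-\beta)$ and $k_0(1-\alpha)$ each sum to zero. For feasible $u$, therefore,

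$$\sum_w\{k_1a(1-\beta)+k_0b(1-\alpha)\}\le\lambda J_x.\tag{9}$$

Adding these inequalities gives $N_x+\lambda J_x\ge\sum_w(k_1a+k_0b)$.

*Step 2: a feasible $u$.* We construct $u$ with $c_1u_0+c_0u_1=r_1$ and $c_0u_0+c_1u_1=r_0$, where $r_0,r_1$ are given by (5). Then $\sum_w(k_1a+k_0b)=S_\lambda(x)$.

The function $G$ is nondecreasing, is affine on $[0,c_0+c_1]$, and satisfies $G(r)\ge\min(r,c_0+c_1)$. Hence

$$G(r_0)=\min\{G(A_0/\sqrt L),\ G(G(A_1\sqrt L))\}\ge r_1 .$$

Equality holds on $\mathcal A_0$, where $r_1=G(A_0/\sqrt L)$; at $w_+$ this uses (4). Since $r_0\le c_0+c_1$, the inequality reads $c_1r_1-c_0r_0\le\tau$. Symmetrically, $c_1r_0-c_0r_1\le\tau$, with equality on $\mathcal A_1$.

If $\tau>0$, set $u_0=(c_1r_1-c_0r_0)/\tau$ and $u_1=(c_1r_0-c_0r_1)/\tau$. Then $u_z\le1$, with equality on $\mathcal A_z$. Also $u_0+u_1=(r_0+r_1)/(c_0+c_1)\ge0$, so $u_z\ge-1$.

If $\tau=0$, then $G(r)=\min(r,2c_1)$ and $r_0=r_1$. Set $u_0=u_1=r_0/(2c_1)\in[0,1]$. On $\mathcal A_0\cap\mathcal A_1$, both defining inequalities hold weakly, and at least one is strict because $w_+\ne w_-$. This forces $\min(A_1\sqrt L,A_0/\sqrt L)\ge2c_1$, so $u_0=u_1=1$ there.

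In both cases,

$$a=\sqrt{p_0p_1}\,\min\{A_1,\ G(A_0/\sqrt L)/\sqrt L\}$$

is nonincreasing in $L$. Write $\bar a=\sqrt{p_0p_1}A_1$. By (4),

$$\bar a-\lambda p_0p_1=a(w_+)\le a\le\bar a,\qquad a=\bar a\ \text{ outside }\mathcal A_0.\tag{10}$$

The symmetric statement holds for $b$, with $w_-$ and $\mathcal A_1$. So $u$ is feasible.

*Step 3: $h^*$ is well defined.* Provisionally set $\beta(w_+)=\alpha(w_-)=1$. Then $\alpha,\beta\le1$ everywhere, so both sums in (3) are at most one.

Now raise $\beta(w_+)$ by $y_1/k_1(w_+)$ and $\alpha(w_-)$ by $y_0/k_0(w_-)$, keeping the relations in the theorem. The two sums change by

$$y_1-\mathbf 1[w_-\notin\mathcal A_0]\frac{q_1\varepsilon_-}{p_1}\,y_0\qquad\text{and}\qquad y_0-\mathbf 1[w_+\notin\mathcal A_1]\frac{p_0\varepsilon_+}{q_0}\,y_1 .$$

This linear map has determinant at least $1-\varepsilon_+\varepsilon_-\ge\kappa$, and its inverse has nonnegative entries. Thus (3) has a unique solution, with $\beta(w_+)\ge1$ and $\alpha(w_-)\ge1$. It is bounded in terms of $\kappa$. It is measurable in $x$ if ties for $w_\pm$ are broken in a fixed order.

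*Step 4: equality.* For $h^*$, we have $D_z=0$ outside $\mathcal A_z$. We also have $D_0=\tau\beta/q_0\ge0$ on $\mathcal A_0\setminus\mathcal A_1$, $D_1=\tau\alpha/p_1\ge0$ on $\mathcal A_1\setminus\mathcal A_0$, and $D_0,D_1\ge1$ on the intersection. By Step 2, $u_z=1$ wherever $D_z\neq0$. So (8) is an equality.

Next, $\beta>1$ is possible only at $w_+$, and $\beta<1$ only outside $\mathcal A_0$. The symmetric statement holds for $\alpha$. By (10), inequality (9) is also an equality. Hence $h^*$ attains $S_\lambda(x)$.

*Step 5: the NGZ rule.* For $h=0$ we have $D_z\equiv1$ and $J_x=0$. If $u\equiv1$ is feasible, Step 1 shows that $h=0$ is optimal. Conversely, if $h=0$ is optimal, then (8) is an equality for the feasible $u$ of Step 2, which forces $u\equiv1$. By (7), feasibility of $u\equiv1$ is exactly (6). ∎

**Proof of Theorem 1.** (a) Let $\lambda=0$ and $\Xi=c_1-c_0\sqrt{\varepsilon_+\varepsilon_-}$. Since $\tau/\Xi\le c_0+c_1$, substitution shows that $A_1=\tau\sqrt{\varepsilon_+}/\Xi$ and $A_0=\tau\sqrt{\varepsilon_-}/\Xi$ solve (4).

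By (10), $a$ and $b$ are constant, $\mathcal A_0=\{w_+\}$, and $\mathcal A_1=\{w_-\}$. Thus $S_0(x)=\sqrt{p_0p_1}A_1+\sqrt{q_0q_1}A_0$, which is the stated ratio. The extreme values of $t$ are $t_+=t_0(w_+)$ and $t_-=t_1(w_-)$. The identity $\cot\Delta=(1+t_+t_-)/(t_+-t_-)$ gives the angular form.

Since $q_0D_0-q_1D_1=\tau\beta$ and $p_1D_1-p_0D_0=\tau\alpha$, condition (3) implies

$$\sum_wk_1(q_0D_0-q_1D_1)=\tau,\qquad \sum_wk_0(p_1D_1-p_0D_0)=\tau.\tag{11}$$

The two conditions are equivalent when $\tau\ne0$. Solving (11) on the two cells gives the stated values of $D$.

(b) Below, $c$ and $C$ denote positive constants that do not depend on $x$, $h$, or $B$. At $\lambda=0$,

$$\tau u_0=c_1A_1\sqrt L-c_0A_0/\sqrt L,\qquad \tau u_1=c_1A_0/\sqrt L-c_0A_1\sqrt L .$$

So $u_0$ increases in $L$ and $u_1$ decreases, with slopes bounded away from zero, and $u_0+u_1\ge c$. The gap condition gives $|u_z(w)|\le1-c$ on every cell other than $(0,w_+)$ and $(1,w_-)$.

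Because $a$ and $b$ are constant, the left side of (8) equals $S_0(x)$ for every admissible $h$. Hence

$$N_x-S_0(x)\ge c\sum_{\text{other cells}}|D_z(w)| .$$

Equations (11) determine the two remaining values of $D$ through a matrix with bounded inverse. Since $|\tau|\ge\kappa$, the map from $D$ to $(\alpha,\beta)$ is also bounded. Therefore $\max_{y,w}|h-h^*|\le C\{N_x-S_0(x)\}$.

Write $N=\mathrm Es_h$. As $\bar\psi_{h^*}$ is bounded,

$$\operatorname{Var}\bar\psi_h\ge\operatorname{Var}\bar\psi_{h^*}+2\operatorname{Cov}(\bar\psi_{h^*},\bar\psi_h-\bar\psi_{h^*})\ge\operatorname{Var}\bar\psi_{h^*}-C(N-S_0).$$

Cauchy–Schwarz gives $\mathrm E[s_h^2/\rho]\ge N^2\ge S_0^2+2S_0(N-S_0)$. Thus

$$v^2(h,\rho)\ge v^2(h^*,\rho^*)+(2S_0-CB)(N-S_0).$$

Choose $B_0$ so that $CB_0<2S_0$ and $B_0\rho^*\le1$. Then $(h^*,\rho^*)$ is feasible and optimal for $B\le B_0$. Equality requires $h=h^*$, and then equality in Cauchy–Schwarz requires $\rho=\rho^*$. ∎

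**Proof of Corollary 1.** Put $\xi=(1-2Z)D_Z\sigma_Z/e_Z$ and $t=t_Z(W)$. Equations (11) say that $\mathrm E[\xi t]=\tau$ and $\mathrm E[\xi/t]=-\tau$. Minimizing $\mathrm E[\xi^2/\rho]$ under these two constraints is a least-norm problem. Its value is

$$\begin{pmatrix}\tau&-\tau\end{pmatrix}\begin{pmatrix}M_+&1\\1&M_-\end{pmatrix}^{-1}\begin{pmatrix}\tau\\-\tau\end{pmatrix},$$

which is the stated expression. ∎

**Proof of Proposition 1.** Take $h=(f-y)/P_0(y\mid x)$. The expression in braces in $\psi_h$ equals $f-\mu_1$ in the treated arm, so $s_h=0$ there. In the control arm it equals

$$f-\mu_0+\Big\{\frac{P_1(Y\mid X)}{P_0(Y\mid X)}-1\Big\}(f-Y).$$

Only the last term depends on $Y$. By Jensen's inequality, $\mathrm E[s_h\mid X]$ is at most the root mean square of that term given $(X,Z=0)$. Now use $\mathrm E[(f-Y)^2\mid X,Z,Y]\le K^2$. ∎

### B. Estimation analysis

**Proof of Theorem 3.** Work along a local sequence, with $\delta=\Gamma/\sqrt m$. Condition on batch 1 and on the batch-2 covariates. Write $d=d_e+d_P+d_k$.

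In case (a), $\hat h$ is bounded by Step 3 above. The function $S_\lambda(x)$ is uniformly continuous in $(p_0,p_1,k_0,k_1)$ on the permitted compact set, including across $\tau=0$. So its fitted mean converges in probability to $\mathrm ES_\lambda(X)$.

The fitted mean of $\hat s_{\hat h}$ is bounded, and it is at least the fitted value of $S_0$, which converges to $S_0>0$. Hence, with probability tending to one, $\hat\rho$ and $\hat s_{\hat h}/\hat\rho$ are bounded and $\hat v$ is bounded away from zero. Theorem 2, applied to the fitted law, gives $\zeta\hat v+\Gamma\hat J\to_pH(0,\Gamma)$.

In case (b), the map $(s,\rho)\mapsto s^2/\rho$ is Lipschitz on $\{0\le s\le C\rho\}$. So $\hat v\to_pv(h,\rho)$ and $\hat J\to_pJ(h)$. It remains to prove validity in both cases.

*Step 1: budget.* The number of batch-2 requests is at most

$$(1-\gamma_n)\,m\,\{1+O_p(\|d\|_n+m^{-1/2})\}.$$

With probability tending to one this is below $m-m_1$, so we may ignore stopping.

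*Step 2: bias.* Averaging the fitted score $\hat\phi$ over $R$ gives the fitted $\hat\psi$. This also holds where $\hat\pi=0$, because $\hat\psi$ does not depend on $Y$ there.

Let $k_y^z$ be the true law of $W$ given $(x,z,y)$, and put $\bar h_z(y)=\sum_w\hat h(y,w)k_y^z(w)$. Direct calculation gives

$$\begin{aligned}\mathrm E[\hat\phi\mid x]-\tau(x)={}&\sum_z(2z-1)\Big(\frac{e_z}{\hat e_z}-1\Big)(\mu_z-\hat\mu_z)\\&+\sum_y\bar h_0(y)\Big\{\frac{e_1}{\hat e_1}P_1(y)\hat P_0(y)-\frac{e_0}{\hat e_0}P_0(y)\hat P_1(y)\Big\}\\&+\sum_y\frac{e_1}{\hat e_1}P_1(y)\hat P_0(y)\{\bar h_1(y)-\bar h_0(y)\}.\end{aligned}$$

The first line is $O(d_ed_P)$. Since $\sum_w\hat h\hat k_y=0$, the second is $O(d_k(d_e+d_P))$.

For the third line, let $\omega=k_y^1/k_y^0-1$. Assumption 2 gives $|\omega|=O(\delta)$ and $\operatorname{osc}\omega\le\delta+O(\delta^2)$. Therefore

$$|\bar h_1(y)-\bar h_0(y)|\le\Big|\sum_w\hat h\hat k_y\omega\Big|+O(\delta d_k)\le\delta\sum_w\hat k_y\hat h_++O(\delta d_k+\delta^2).$$

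Average over the covariates and apply Cauchy–Schwarz and Assumption 4. The absolute bias is at most $\delta\hat J+o_p(m^{-1/2})$.

*Step 3: normality.* After subtracting the bias, $\sqrt m\{\hat\tau-\tau(P_n)\}=T_1+T_2$. Here $T_1$ is $\sqrt m$ times the average of $\tau(X_i)-\tau(P_n)$, so $T_1\Rightarrow\mathcal N(0,B\operatorname{Var}\tau(X))$.

The term $T_2$ is a sum of conditionally independent centered variables. Each is $O(m^{-1/2})$, since $|\hat\phi|=O(n/m)$. Writing $\tilde\psi$ for the fitted conditional mean of $\hat\psi$ given $O$,

$$\operatorname{Var}(\hat\phi\mid x)=\operatorname{Var}(\hat\psi\mid x)+\mathrm E\big[(\hat\pi^{-1}-1)(\hat\psi-\tilde\psi)^2\mid x\big].$$

After multiplication by $m/n$, the integrands are bounded. Replacing the true conditional law by the fitted one therefore costs $O(d+\delta)$. So the conditional variance of $T_2$ is $\hat v^2-B\operatorname{Var}\tau(X)+o_p(1)$.

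In case (a), $T_1=o_p(1)$, and the conditional Lindeberg theorem gives $T_2/\hat v\Rightarrow\mathcal N(0,1)$. In case (b), the conditional law of $T_2$ converges to a fixed normal law, so $T_2$ is asymptotically independent of $T_1$. In both cases $(T_1+T_2)/\hat v\Rightarrow\mathcal N(0,1)$. With Step 2, this proves validity.

*Step 4: the infimum in (b).* Given a feasible pair with finite objective, replace $\rho$ by $(1-\epsilon)\rho+\epsilon$. This multiplies $v^2$ by at most $1/(1-\epsilon)$ and makes the objective $L^2$-continuous in $h$. We may then truncate and recenter $h$ at arbitrarily small cost.

Recentering this $h$ under $\hat k$, and rescaling $\rho$ by a factor $1+o_p(1)$, gives a pair covered by (b). Conversely, every limiting pair in (b) is feasible for (2). ∎

### C. Lower bound

Write $\bar g=\mathrm E[g\mid O]$. For $B>0$, let $\mathcal R=\{\rho:0\le\rho\le1/B,\ \mathrm E\rho\le1\}$. On mean-zero functions in $L^2(P)$, define

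$$\|g\|_B^2=\frac{\mathrm E\bar g^2}B+\sup_{\rho\in\mathcal R}\mathrm E[\rho\operatorname{Var}(g\mid O)].$$

This norm lies between $\|g\|_2$ and $\|g\|_2/\sqrt B$.

**Lemma 1.** *Let $g$ be bounded with mean zero, and let $0<\zeta'<\zeta$. Let $P_n^\pm$ be local sequences whose densities with respect to $P$ are $1\pm g/\sqrt m+O(1/m)$, uniformly. Suppose that either*

*(i) $B>0$ and $\|g\|_B\le\zeta'$, or*

*(ii) $P_n^\pm$ and $P$ give $O$ the same law, and $\operatorname{Var}(g\mid O)\le\zeta'^2$.*

*Then every procedure in Theorem 4 has $\ell\ge\mathrm E[\psi_0g]$.*

*Proof.* Reveal $O_1,\dots,O_n$ and then the requested labels, one at a time. The likelihood ratio of $P_n^+$ to $P_n^-$ is a product of factors $1+\xi_j$. The rule for choosing requests contributes no factor.

Under $P_n^-$, the $\xi_j$ are martingale differences. They equal $2\bar g/\sqrt m+O(1/m)$ for a record and $2(g-\bar g)/\sqrt m+O(1/m)$ for a label. In case (ii), the record factors are exactly one. In either case there are $O(m)$ nontrivial factors.

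The sum of the conditional variances is at most $4\zeta'^2+o_p(1)$. In case (ii) this is immediate. In case (i), put $V=\operatorname{Var}(g\mid O)$. For every $t\ge0$,

$$\frac1m\sum_iR_iV(O_i)\le t+\frac1m\sum_i(V(O_i)-t)_+\ \to_p\ t+\frac{\mathrm E(V-t)_+}B .$$

The minimum of the right side over $t$ is $\sup_{\rho\in\mathcal R}\mathrm E[\rho V]$. Adding the contribution of the records gives the claim.

Now append independent coin flips until the sum of conditional variances reaches $4\zeta'^2$. Give them success probability $1/2$ under $P_n^-$ and $(1+m^{-1/2})/2$ under $P_n^+$. Extra observations can only help a test.

The increments are uniformly $O(m^{-1/2})$, and their conditional variances now sum to $4\zeta'^2+o_p(1)$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $\sum_j\xi_j\Rightarrow\mathcal N(0,4\zeta'^2)$. Also $\sum_j\xi_j^2\to_p4\zeta'^2$ and $\sum_j|\xi_j|^3\to0$. So the log likelihood ratio $\Lambda$ converges in law to $\mathcal N(-2\zeta'^2,4\zeta'^2)$. The two error probabilities of any test therefore sum to at least

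$$\mathrm E_{P_n^-}\min(1,e^\Lambda)\to2\Phi(-\zeta')>2\Phi(-\zeta).$$

By the same factorization, the likelihood ratios of $P_n^\pm$ to $P$ have second moments at most $(1+C/m)^{O(m)}=O(1)$. Hence the half-length is at most $\ell/\sqrt m$ with probability tending to one under $P_n^\pm$ as well.

A Taylor expansion gives $\tau(P_n^\pm)=\tau(P)\pm\mathrm E[\psi_0g]/\sqrt m+O(1/m)$. Suppose $\ell<\mathrm E[\psi_0g]$, and consider the test that chooses $P_n^+$ when the center of the interval exceeds $\tau(P)$. On the event that the half-length is at most $\ell/\sqrt m$, each error forces a one-sided miss for large $n$. By validity, the error probabilities sum to at most $2\Phi(-\zeta)+o(1)$, a contradiction. ∎

**Proof of Theorem 4.** Write $\nabla g(x,y,w)=g(x,1,y,w)-g(x,0,y,w)$ for the difference between arms.

*Case $B=0$.* Take $u$ from Step 2 of the proof of Theorem 2, with $\lambda=\Gamma/\zeta$, and put

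$$g_\lambda=(2Z-1)\,u_Z(X,W)\,\frac{Y-\mathrm E[Y\mid O]}{\sigma_Z(X,W)} .$$

Then $\bar g_\lambda=0$ and $\operatorname{Var}(g_\lambda\mid O)\le1$. The identity in (8), with $\alpha=\beta=1$, gives $\mathrm E[\psi_0g_\lambda]=\mathrm ES_\lambda(X)$. The posterior odds of $Y=1$ are $p_zL/q_z$, so (7) gives

$$\nabla g_\lambda(x,1,w)=\frac a{p_0p_1},\qquad\nabla g_\lambda(x,0,w)=-\frac b{q_0q_1}.\tag{12}$$

Both have oscillation at most $\lambda$. Fix $\zeta'<\zeta$ and let $\theta=\pm\zeta'/\sqrt m$.

If $\Gamma>0$, take $dP_n^\pm=(1+\theta g_\lambda)\,dP$. This preserves the law of $O$. The violation is at most $\zeta'\lambda/\sqrt m+O(1/m)$, which is below $\Gamma/\sqrt m$ for large $n$.

If $\Gamma=0$, the restriction must hold exactly. Now $a$ and $b$ are constant in $w$ and are $O(|\tau(x)|)$. Put $a'=a/\tau(x)$ and $b'=b/\tau(x)$, with $a'=b'=0$ where $\tau(x)=0$. Keep the law of $(X,Z)$ and set

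$$k_0^\theta=k_0+\theta a'(k_1-k_0),\qquad k_1^\theta=k_1+\theta b'(k_0-k_1),\qquad p_z^\theta=\frac{p_z-\theta a'}{1-\theta a'-\theta b'} .$$

For large $n$ these are probability laws, and they satisfy the restriction. Moreover $p_z^\theta k_1^\theta+q_z^\theta k_0^\theta=p_zk_1+q_zk_0$, so the law of $O$ is unchanged.

The density of this law is $1+\theta g+O(\theta^2)$ for a bounded $g$ with $\bar g=0$. Differentiating $\log(p_1^\theta/p_0^\theta)$ and $\log(q_1^\theta/q_0^\theta)$ shows that $g$ satisfies (12). Where $\tau(x)\ne0$, the map (7) is invertible, so $g=g_\lambda$. Where $\tau(x)=0$, both vanish.

In either case, Lemma 1(ii) applied to $\zeta'g_\lambda$ gives $\ell\ge\zeta'\,\mathrm ES_\lambda(X)$. Let $\zeta'\uparrow\zeta$.

*Case $B>0$.* Let $\mathcal C$ be the convex set of mean-zero $g\in L^2(P)$ with $\operatorname{osc}\nabla g(x,y,\cdot)\le\Gamma$ for almost every $(x,y)$. We claim that

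$$\sup\{\mathrm E[\psi_0g]:g\in\mathcal C,\ \|g\|_B\le\zeta\}=H(B,\Gamma).\tag{13}$$

First we compute the dual norm, given by $\|\psi\|_*^2=\sup_g\{2\mathrm E[\psi g]-\|g\|_B^2\}$. The set $\mathcal R$ is convex and weakly compact in $L^2$. The function

$$2\mathrm E[\psi g]-\mathrm E\bar g^2/B-\mathrm E[\rho\operatorname{Var}(g\mid O)]$$

is concave and continuous in $g$, and affine and weakly continuous on $\mathcal R$. By Sion's (1958) minimax theorem, we may maximize over $g$ first. For mean-zero $\psi$, this gives

$$\|\psi\|_*^2=\inf_{\rho\in\mathcal R}\big\{B\,\mathrm E\bar\psi^2+\mathrm E[\operatorname{Var}(\psi\mid O)/\rho]\big\}.$$

When one convex set meets the interior of another, the support function of their intersection is the infimal convolution of their support functions. This is Fenchel–Rockafellar duality (Brezis 2011, Theorem 1.12). Since $0\in\mathcal C$, the left side of (13) equals

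$$\inf_\psi\Big\{\zeta\|\psi\|_*+\sup_{g\in\mathcal C}\mathrm E[(\psi_0-\psi)g]\Big\}.$$

The set $\mathcal C$ contains every mean-zero function of $(X,Y,W)$ and every mean-zero function of $(X,Z,Y)$. So the inner supremum is finite only if $F=\psi-\psi_0+\tau(P)$ satisfies

$$\mathrm E[F\mid X,Y,W]=0,\qquad \mathrm E[F\mid X,Z,Y]=0 .$$

Since $P(Z=z\mid x,y,w)\propto e_z(x)P_z(y\mid x)$, the first condition means that $F=(2Z-1)P_{1-Z}(Y\mid X)\,h(X,Y,W)/e_Z(X)$ for some $h$. The second means that $h$ is admissible. Thus $\psi=\psi_h-\tau(P)$, and $\|\psi\|_*=\inf_\rho v(h,\rho)$.

For such $\psi$,

$$\mathrm E[Fg]=\mathrm E\sum_{y,w}P_0(y\mid X)P_1(y\mid X)\,k_y\,h\,\nabla g .$$

By admissibility, this is at most $\Gamma J(h)$ on $\mathcal C$. Equality holds for the centered version of $g=\Gamma Z\,\mathbf 1[h>0]$. As $\mathcal C$ is symmetric, (13) follows.

Bounded functions are dense in $\mathcal C$. Indeed, write

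$$g=g(X,0,Y,W)+Z\min_w\nabla g+Z\big(\nabla g-\min_w\nabla g\big).$$

The last term is bounded by $\Gamma$. Truncating the first two terms and recentering leaves $\operatorname{osc}\nabla g$ unchanged. After a slight rescaling, the supremum in (13) is therefore approached by bounded $g\in\mathcal C$ with $\|g\|_B<\zeta$.

For such $g$, the laws $dP_n^\pm\propto\exp(\pm g/\sqrt m)\,dP$ satisfy Assumption 2 with $\delta=\Gamma/\sqrt m$. Lemma 1(i) and (13) give $\ell\ge H(B,\Gamma)$. ∎
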